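\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\DeclareMathOperator{\ecc}{ecc}
\DeclareMathOperator{\act}{act}
\newcommand{\hop}{\mathit{hop}}
\newcommand{\num}{\mathit{num}}
\newcommand{\far}{\mathit{far}}

\title{Exact Round Bounds for the Deterministic Computation of
Diameter and Radius in Low-Diameter Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many rounds a deterministic algorithm needs to make
the diameter $D$ known at all $n$ nodes of a synchronous network, when start
times vary and nodes do not initially know the ids of their neighbors. For
$D\ge2$ and every bandwidth between $Kn\log n$ and $n^2/K^D$ bits per link and
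round, with $K$ a constant, the worst case is exactly $3D$ rounds. In the same
range, the radius $R$ takes exactly $D+2R$ rounds whenever $R<D\le 2R-2$.
The earlier upper bounds were $3D+1$ and $2D+2R$, while the travel time of
information accounts for only about $2D$ rounds. The exact results cover
diameters up to order $\log n$. For bandwidth $O(n\log n)$ and
$D\le n^{1/4-\varepsilon}$, the lower bounds hold up to a factor
$1-O(1/\log n)$. The proofs use propagation delay to make the network play a
number-on-the-forehead communication game. The diameter bound extends to
randomized algorithms that never underestimate; with two-sided error we prove
only $\lceil 5D/2\rceil$.
\end{abstract}

\section{Introduction}

This paper studies the exact number of rounds needed to compute the diameter $D$
and the radius $R$ at all nodes of a synchronous network with $n$ nodes. Other
algorithms use these values to set timeouts or to choose a coordinator, and must
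wait for them.

With variable start times and $O(n\log n)$ bits per link and round, the textbook
method takes $4D+2$ rounds \cite{Lynch,ABC}. Almeida, Baquero and Cunha
\cite{ABC} overlapped its phases, and obtained the diameter in $3D+1$ rounds and
the radius in $2D+2R$. They also observed that $2D+2$ rounds suffice if nodes
flood the whole topology, which may take order $n^2$ bits per message.

Their $3D$ rounds correspond to three crossings of the network: one to wake the
nodes, one to measure distances, and one to announce the eccentricities.
Flooding the topology merges the last two. The natural question is whether
smaller messages can merge them, at least in part. The known lower bounds for the
diameter \cite{FHW,ACK} do not help, since they give at most order $n/B$ rounds
for bandwidth $B$.

We show that in networks of low diameter a deterministic algorithm cannot
overlap the three crossings by even one round, unless its messages are nearly as
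large as the topology. Our results concern the model of \cite{ABC}, in which
nodes do not initially know the ids of their neighbors. For a constant $K$ and
any bandwidth $Kn\log n\le B\le n^2/K^D$, the optimal worst-case time of a
deterministic algorithm is:
\begin{itemize}
\item exactly $3D$ rounds for the diameter, for $D\ge2$, and exactly $2D$ if all
nodes start together;
\item exactly $D+2R$ rounds for the radius or for a center, for $R<D\le2R-2$,
and exactly $2R$ if all nodes start together.
\end{itemize}
For fixed $D$, raising the bandwidth from $Kn\log n$ to any $o(n^2)$ therefore
saves nothing, and the diameter algorithm of \cite{ABC} is one round from
optimal. The range for $B$ forces $D=O(\log n)$. For larger diameters, the lower
bounds lose only $O(D/\log n)$ rounds as long as $B\ge n\log n$ and
$BD^4\le n^{2-\varepsilon}$.

The lower bounds are the main contribution. We place $2D$ large inputs around a
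ring, so that the diameter reveals whether they have a common element. One round
before information has gone half way around, a point next to the ring may know
every input except the one opposite to it. This is the view of a player in the
number-on-the-forehead model \cite{CFL}, where detecting a common element is
expensive.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:alg} gives a short
algorithm that attains the bounds, and Section~\ref{sec:lower} proves the lower
bounds, including those for randomized algorithms. Earlier work is compared in
Section~\ref{sec:related}, and Section~\ref{sec:concl} lists what remains open.

\section{Network Model and Notation}
\label{sec:model}

The network is a connected simple graph with $n$ nodes and undirected,
unweighted links. Nodes have distinct ids of $O(\log n)$ bits. A node knows its
own id and its numbered ports, but not where the ports lead. In each round, nodes
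send messages determined by their states, and then update their states from the
messages received. The \emph{bandwidth} $B$ is the maximum number of bits in a
message. There are no failures.

A node is \emph{quiescent}, and sends nothing, until it is activated by the
environment or by a message. A node activated in round $r$ can send from round
$r+1$ on. We write $\act(i)$ for the activation round of node $i$. The first
activation is in round $0$, and $w$ denotes the round of the last one. The case
$w=0$ is the \emph{synchronized start}.

Outputs are irrevocable and are part of the state. A deterministic algorithm must
be correct on every network, and is not told $D$ or $R$. Our lower bounds allow
nodes to know $n$ and the round number, to send different messages on different
ports, and to use unlimited memory and computation. The algorithm needs none of
this.

We write $d(i,j)$ for distance and $\ecc(i)=\max_j d(i,j)$ for eccentricity. Thus
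$D=\max_i\ecc(i)$ and $R=\min_i\ecc(i)$, and a \emph{center} is a node of
eccentricity $R$. Logarithms are binary and $[k]=\{1,\dots,k\}$. In the strong
product $\boxtimes$ of graphs, two distinct tuples are linked if they are equal
or linked in every coordinate. Their distance is the maximum of the distances in
the coordinates.

\section{Algorithm}
\label{sec:alg}

Figure~\ref{fig:alg} shows the algorithm. As in \cite{ABC}, every node floods its
id with a hop count, and counts the rounds in which it hears no new id. In
addition, each node publishes how many ids it has heard, together with its
largest hop count. Others can then see that its eccentricity estimate is final,
even if the node did not know this when it sent the estimate.

\begin{figure}[ht]
\hrule\smallskip
\begin{tabbing}
\quad\=\quad\=\kill
\textbf{state variables of node $i$:}\\
\>a table of entries $(j,\hop_i[j],\num_i[j],\far_i[j])$, initially empty\\
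\>a counter $c_i$, initially $0$\\[3pt]
\textbf{message generation} (when active):\\
\>send the table to all neighbors\\[3pt]
\textbf{state transition} (from the activation round on):\\
\>for each received entry $(j,h,x,y)$ with $j\ne i$:\\
\>\>if $j$ has no entry, create $(j,\infty,0,0)$\\
\>\>$\hop_i[j]:=\min(\hop_i[j],h+1)$\\
\>\>$\num_i[j]:=\max(\num_i[j],x)$;\quad $\far_i[j]:=\max(\far_i[j],y)$\\
\>if $i$ has no entry, create $(i,0,0,0)$\\
\>$\num_i[i]:=$ number of entries;\quad $\far_i[i]:=\max_j\hop_i[j]$\\
\>if an entry was created in this round then $c_i:=0$, else $c_i:=c_i+1$
\end{tabbing}
\hrule
\caption{Algorithm.}\label{fig:alg}
\end{figure}

Messages and states have $O(n\log n)$ bits. Neighbors are activated at most one
round apart, so $w\le D$.

\subsection{Local Convergence Criteria}

\begin{lemma}\label{lem:table}
After round $r$, node $i$ has an entry for $j$ if and only if
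$r\ge\act(j)+d(i,j)$. In that case $\hop_i[j]=d(i,j)$, and $\num_i[j]$ and
$\far_i[j]$ are the values that $\num_j[j]$ and $\far_j[j]$ had after round
$r-d(i,j)$.
\end{lemma}
\begin{proof}
Values advance at most one link per round. Along a shortest path they advance
exactly one, since a message activates its receiver. Every hop count is the
length of a walk from $j$, so the minimum is $d(i,j)$. The values $\num_j[j]$ and
$\far_j[j]$ never decrease, so the maxima select the latest values that have
arrived.
\end{proof}

The next criterion is that of \cite{ABC}.

\begin{lemma}\label{lem:quiet}
If $c_i\ge2$, then $\num_i[i]=n$. Moreover, $c_i\ge2$ after every round
$r\ge w+\ecc(i)+2$.
\end{lemma}
\begin{proof}
Suppose that $i$ is active and misses some entry after round $r$. Then there are
neighbors $j,j'$ such that $j$ has an entry and $j'$ does not. Their arrival
rounds $\act(j)+d(i,j)$ and $\act(j')+d(i,j')$ differ by at most $2$. Hence the
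entry for $j$ was created in round $r-1$ or $r$, and $c_i\le1$. The second claim
holds because all entries exist by round $w+\ecc(i)$.
\end{proof}

Call $j$ \emph{complete at $i$} if $c_i\ge2$ and $\num_i[j]=\num_i[i]$.

\begin{theorem}[convergence]\label{thm:conv}
If all entries are complete at an active node $i$, then $D=\max_j\far_i[j]$. If
$j$ is complete at $i$ and
$\far_i[j]\le\max(\far_i[l],\hop_i[l])$ for every entry $l$, then $j$ is a center
and $R=\far_i[j]$.
\end{theorem}
\begin{proof}
In both cases the table contains all nodes. By the two lemmas, a complete entry
has $\far_i[j]=\ecc(j)$, and every entry has
$\max(\far_i[l],\hop_i[l])\le\ecc(l)$.
\end{proof}

A node outputs each result as soon as the corresponding criterion holds.

\subsection{Convergence Bounds}

\begin{proposition}[diameter bound]\label{pro:diam}
If $D\ge2$, node $i$ outputs the diameter by round $w+D+\ecc(i)\le3D$.
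\end{proposition}
\begin{proof}
Every node $j$ has $\num_j[j]=n$ after round $w+D$. These values reach $i$ within
$\ecc(i)$ further rounds. By then $c_i\ge2$, since $D\ge2$.
\end{proof}

\begin{proposition}[radius bound]\label{pro:rad}
Node $i$ outputs the radius and a center by round $w+\max(2R,\ecc(i)+2)$. If
$D\le2R-2$, this is $w+2R\le D+2R$.
\end{proposition}
\begin{proof}
By that round $c_i\ge2$. A center $j$ has $\num_j[j]=n$ after round $w+R$, and
$d(i,j)\le R$, so $j$ is complete at $i$ with $\far_i[j]=R$. Now take any node
$l$. If $d(i,l)\ge R$, then $\hop_i[l]\ge R$. Otherwise, note that some node is at
distance exactly $R$ from $l$. So $\far_l[l]\ge R$ after round $w+R$, and this
value reaches $i$ before round $w+2R$.
\end{proof}

\subsection{Termination}

Once the diameter criterion holds at a node, its table is final and the radius
criterion holds too. The node can send the table once more and stop, because
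further copies would change no other table.

\section{Lower Bounds}
\label{sec:lower}

Both lower bounds use a family of networks $G(X)$ with two parts. The
\emph{ring} encodes an input $X$. The \emph{frame} is fixed, and contains an
\emph{observer} $o$ whose output will be late.

Fix integers $L\ge2$, $0\le s<L$ and $k\ge1$, and let
\[
p=\lceil 2L/(2s+1)\rceil\ge2 .
\]
The exact bounds use $s=0$, so that $p=2L$. Larger values of $s$ give up a few
rounds in order to handle larger diameters. An input is a tuple
$X=(X_1,\dots,X_p)$ of subsets of $[k]\times[k]$, and we put
$I(X)=X_1\cap\dots\cap X_p$.

\paragraph{The ring.}
Positions are numbers modulo $2L$, and $|t|$ is the distance from $t$ to $0$ on
this circle. Each integer position $t$ holds a \emph{layer} $\Lambda_t$ of nodes.
Each half-integer position $\tau$ is a \emph{gap}, which lies between
$\Lambda_{\tau-1/2}$ and $\Lambda_{\tau+1/2}$. We store $X_j$ at the gap
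\[
\tau_j=\tfrac12+(j-1)(2s+1),
\]
and write $W_j$ for the union of the two layers next to $\tau_j$. Every gap is
within $s$ of some $\tau_j$.

Layer $\Lambda_0$ contains nodes $u_0,\dots,u_k$, and layer $\Lambda_L$ consists
of nodes $v_0,\dots,v_k$. The indices are their \emph{labels}. For each $j$,
\emph{cable $j$} joins these two layers along the half circle that contains
$\tau_j$. In each of the $L-1$ inner layers of that half, the cable has $k+1$
nodes of its own, labeled $0,\dots,k$. Its links are as follows.
\begin{itemize}
\item Across every gap of the half circle other than $\tau_j$, equal labels are
linked.
\item Across $\tau_j$, label $a$ on the side of $\Lambda_0$ is linked to label
$b$ on the side of $\Lambda_L$, unless $(a,b)\in X_j$.
\end{itemize}
The links across $\tau_j$ with $a,b\ge1$ are the \emph{variable links} of cable
$j$. All other links in the network are \emph{fixed}. We also link $u_0$ to every
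node of $\Lambda_1\cup\Lambda_{-1}$. To reach exactly $n$ nodes, we add to
$\Lambda_0$ copies of $u_0$ that have the same neighbors as $u_0$. They need no
separate treatment below.

\paragraph{The frame.}
We will use two frames, both with the following properties.
\begin{enumerate}
\item[(F1)] One or two frame nodes are \emph{apexes}, and $o$ is an apex. Every
other frame node has a gap as its position. If two such nodes are linked, their
positions differ by at most $1$.
\item[(F2)] There are $O(L)$ frame nodes called \emph{gateways}, each with $O(1)$
neighbors in the frame. Only gateways have links to the ring, and only to the two
layers next to their gap.
\item[(F3)] Every gap has a \emph{main gateway}. It is linked to all nodes of
these two layers, and to the main gateways of the two adjacent gaps.
\item[(F4)] Every apex is at distance at least $L/2$ from every gateway.
\end{enumerate}

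Ids do not depend on $X$. At each node the ports list first the fixed links, in a
fixed order, and then the variable links, ordered by cable and by the label at
the other end. We write $d_0$ for distance in $G(\emptyset,\dots,\emptyset)$,
which contains every $G(X)$ as a subgraph.

\subsection{Example Run}

Take $L=2$ and $s=0$, so that there are four layers and four inputs, one in each
gap. Let the frame be a cycle of four gateways, together with an observer linked
to all four. By Lemma~\ref{lem:ring} below, the ring nodes are within distance
$2$ of each other exactly when $I(X)=\emptyset$. The diameter is $2$ in that
case, and $3$ otherwise.

Activate the observer in round $0$. At best, the gateways wake in round $1$ and
the ring in round $2$. In round $3$ the ring nodes learn who their neighbors are.
In round $4$ each gateway can learn all links at its two layers. It then knows
the inputs in three gaps, but of the opposite one it knows nothing beyond node
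degrees. In round $5$ each gateway sends $B$ bits to the observer.

So the observer has heard from four parties, each of which misses one input. We
will see that they need order $n^2$ bits to decide whether $I(X)=\emptyset$. With
less bandwidth a sixth round is necessary, and $6=3D$.

\subsection{Distances in the Ring}

\begin{lemma}\label{lem:ring}
In every $G(X)$ the following hold.
\begin{enumerate}
\item[(a)] If $(a,b)\in I(X)$, then $d(u_a,v_b)=L+1$. All other pairs of ring
nodes are at distance at most $L$.
\item[(b)] A gateway at gap $\tau$ is at distance at least $|\tau-\tau_j|$ from
$W_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Through the main gateways, two nodes of one layer are within $2\le L$, and nodes
in layers $\delta\ge1$ apart are within $\delta+1$. For the upper bounds in (a),
it remains to consider opposite layers.

Every ring node outside $\Lambda_0$ has a neighbor one layer closer to
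$\Lambda_0$: in its cable $j$, use the same label, or label $0$ when crossing
$\tau_j$. Since $u_0$ is linked to all of $\Lambda_{\pm1}$, every node of
$\Lambda_t$ with $t\ne0$ is within $|t|$ of $u_0$. For $t\notin\{0,L\}$, nodes of
$\Lambda_t$ and $\Lambda_{t+L}$ are therefore within $|t|+|t+L|=L$.

A path of length $L$ from $u_a$ to $v_b$ exists in cable $j$ exactly when
$(a,b)\notin X_j$. This includes all pairs with $a=0$ or $b=0$, and completes the
upper bounds.

Now let $(a,b)\in I(X)$. A path of length at most $L$ from $u_a$ to $v_b$ inside
the ring would advance one layer at every step. It would thus stay in one cable,
which is impossible. A link between ring and frame changes the position by $1/2$,
and any other link not at an apex changes it by at most $1$. So a path that enters
the frame and avoids the apexes has length at least $L+1$. By (F4), a path through
an apex has length at least $L+2$. This proves (a).

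For (b), the position must change by at least $|\tau-\tau_j|-1/2$. A path that
avoids the apexes uses at least one link between frame and ring, so its length is
at least $|\tau-\tau_j|$. A path through an apex is longer than $L$.
\end{proof}

For a gateway $g$ at gap $\tau$, fix an index $j(g)$ such that $\tau_{j(g)}$ is
within $s$ of the opposite gap $\tau+L$. By part (b),
\begin{equation}\label{eq:far}
d_0(W_{j(g)},g)\ge L-s .
\end{equation}

\subsection{What the Observer Can Know}

A set of inputs is a \emph{cylinder intersection} if it is defined by $p$
simultaneous conditions, of which the $j$th does not depend on $X_j$.

Let $D\ge L$ be an integer such that the frame has at most $16D^3$ nodes. From now
on we assume
\begin{equation}\label{eq:band}
n\log n\ \le\ B\ \le\ \frac{\gamma\, n^2}{8^p D^4},
\end{equation}
where $\gamma>0$ is a sufficiently small absolute constant. Put $q=4^{p+1}$, let
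$k$ be the largest multiple of $q$ with $(k+1)pL\le n/2$, and put $m=k^2/q$.
Condition \eqref{eq:band} gives $n\ge8^pD^4/\gamma$. Hence the frame and the
unpadded ring have at most $n/2$ nodes each, and $k\ge n/(4pD)$. Since
$p^2\le2^{p+1}$,
\begin{equation}\label{eq:m}
m\ \ge\ \frac{n^2}{128\cdot 8^pD^2}\ \ge\ \frac{D^2B}{128\gamma}.
\end{equation}

\begin{lemma}\label{lem:relay}
Fix a deterministic algorithm of bandwidth $B$, a schedule for the environment,
and a round $T\le3D$. Let $\alpha_1,\dots,\alpha_p$ be such that, for every $X$,
no node of $W_j$ is activated before round $\alpha_j$. Suppose that every gateway
$g$ satisfies
\begin{equation}\label{eq:cone}
\alpha_{j(g)}+d_0(W_{j(g)},g)+d_0(g,o)\ \ge\ T .
\end{equation}
Then the inputs can be partitioned into fewer than $2^{m-1}/2^{pk}$ cylinder
intersections, on each of which the state of $o$ after round $T$ is constant.
\end{lemma}
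\begin{proof}
The \emph{profile} of $X_j$ lists the number of its elements in each row and in
each column. The \emph{transcript} of $X$ consists of the $p$ profiles and, for
each gateway $g$, of all messages that $g$ sends to frame nodes up to round
$T-d_0(g,o)+1$. The absence of a message is recorded too. We partition the inputs
by transcript.

\emph{There are few transcripts.} The profiles take $O(pk\log k)=O(n\log n)$ bits.
By (F2), the messages occupy $O(D)$ links for at most $3D$ rounds. A transcript
thus has $O(D^2B)$ bits. As $pk\le n\le B$, the claimed count follows from
\eqref{eq:m} when $\gamma$ is small.

\emph{The transcript determines the state of $o$.} We show, by induction on $r$,
that it determines the state of each non-gateway frame node $x$ after each round
$r\le T-d_0(x,o)$. The initial state of $x$, its links and the environment are
fixed. Every neighbor $y$ of $x$ is a frame node with $r-1\le T-d_0(y,o)$. If $y$
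is a gateway, its message of round $r$ is in the transcript. Otherwise that
message is determined by induction.

\emph{Each gateway misses an input.} Let $X$ and $X'$ differ only in coordinate
$j$, and have equal profiles. All nodes have the same degrees in $G(X)$ and
$G(X')$, and so the same initial states. All links other than the variable links
of cable $j$ coincide, including their port numbers. We claim that each node $x$
has the same state in both executions after each round
\[
r\le\alpha_j+d_0(W_j,x).
\]
Again use induction on $r$. A neighbor $y$ across a common link has
$r-1\le\alpha_j+d_0(W_j,y)$, so it sends the same message in round $r$. If $x$ has
a variable link of cable $j$, then $x\in W_j$ and $r\le\alpha_j$. The other end of
that link is also in $W_j$, so the link is silent in both executions. This proves
the claim.

The recorded messages of a gateway $g$ depend on its states up to round
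$T-d_0(g,o)$. By \eqref{eq:cone} and the claim, they depend on $X_{j(g)}$ only
through its profile.

\emph{Each class is a cylinder intersection.} Fix a transcript that occurs. For
each $j$, choose a set $X_j^*$ with the recorded $j$th profile. Let the $j$th
condition on $X$ state two things:
\begin{itemize}
\item every $X_l$ with $l\ne j$ has its recorded profile;
\item when $X_j$ is replaced by $X_j^*$, the gateways with $j(g)=j$ send their
recorded messages.
\end{itemize}
This condition does not depend on $X_j$. As $p\ge2$, the conditions together force
all profiles to be the recorded ones, and then the replacements do not affect the
messages concerned. So the $p$ conditions hold exactly when $X$ has the given
transcript.
\end{proof}

We need one result from communication complexity. Split each row of
$[k]\times[k]$ into $k/q$ blocks of size $q$, which gives $m$ blocks. Define a
distribution $\mu$ on inputs, independently in each block, as follows. The parts
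of $X_1,\dots,X_{p-1}$ in the block are uniform subsets, conditioned on having
exactly one common element. The part of $X_p$ is an independent uniform subset.
Let $Z_i=1$ if $I(X)$ has no element in block $i$, and $Z_i=0$ otherwise. Under
$\mu$, the vector $Z$ is uniform on $\{0,1\}^m$.

\begin{lemma}[Sherstov \cite{S12}, in the form proved in \cite{RY}]\label{lem:disc}
Every cylinder intersection $S$ satisfies
\[
\Bigl|\,\mathbb{E}_\mu\bigl[\mathbf 1_S(X)\,(-1)^{Z_1+\dots+Z_m}\bigr]\Bigr|
\le\Bigl(\frac{2^{p-1}-1}{\sqrt q}\Bigr)^{m}.
\]
\end{lemma}

For our $q$ the right side is at most $4^{-m}$. Define
\[
A_{\rm diam}=\{X: I(X)=\emptyset\},\qquad
A_{\rm rad}=\{X:\text{some row of }I(X)\text{ is empty}\}.
\]
The next lemma is the argument of Rao and Yehudayoff \cite{RY}, applied to these
two sets.

\begin{lemma}\label{lem:count}
A partition of $A_{\rm diam}$, or of $A_{\rm rad}$, into cylinder intersections
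has at least $2^m$ parts.
\end{lemma}
\begin{proof}
Let $A$ be either set. Membership in $A$ depends only on $Z$. The number of
accepted vectors $Z$ is $1$ for $A_{\rm diam}$ and $2^m-(2^{k/q}-1)^k$ for
$A_{\rm rad}$. Both numbers are odd, and an odd number of signs cannot cancel.
Hence $|\mathbb E_\mu[\mathbf 1_A(X)(-1)^{Z_1+\dots+Z_m}]|\ge2^{-m}$. Each part
contributes at most $4^{-m}$ in absolute value.
\end{proof}

\subsection{The Diameter}

\begin{theorem}[diameter lower bound]\label{thm:diam}
Let $D,e,w,s$ be integers with $D\ge2$, $D/2+1\le e\le D$, $0\le w\le D$ and
$0\le s<D$. Assume \eqref{eq:band} with $p=\lceil2D/(2s+1)\rceil$. For every
deterministic diameter algorithm of bandwidth $B$ there is an execution, on a
network with $n$ nodes and diameter $D$ and with last activation in round $w$, in
which a node of eccentricity $e$ does not output before round
\[
w+D+e-s .
\]
\end{theorem}
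\begin{proof}
Take $L=D$. Let $C$ be the cycle formed by the $2L$ gaps, and $P$ the path on
$1,\dots,D-1$. The frame is $C\boxtimes P$ with two apexes, $z$ and $o$. The apex
$z$ is linked to all nodes $(\tau,D-1)$, and $o$ to all nodes $(\tau,e-1)$. The
gateways are the nodes $(\tau,1)$, and each is a main gateway.

Give height $0$ to the ring, $h$ to $(\tau,h)$, $e$ to $o$ and $D$ to $z$. No link
changes the height by more than $1$. It follows that every gateway is at distance
$e-1$ from $o$ and $D-1$ from $z$, and every ring node is at distance $e$ from $o$
and $D$ from $z$. In particular, (F1)--(F4) hold.

\emph{The diameter.} Any two nodes of $C\boxtimes P$ are within $L$. Consider a
node of $\Lambda_t$ and a node $(\tau,h)$. One of the gaps $t\pm1/2$ is within
$L-1$ of $\tau$, so their distance is at most $1+\max(L-1,h-1)\le D$. For the
apexes,
\[
d(z,(\tau,h))\le D-h,\qquad d(o,(\tau,h))\le1+|h-e+1|\le e,
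\]
and $d(o,z)\le D-e+2\le e$. So $\ecc(o)=e$ and $\ecc(z)=D$. By
Lemma~\ref{lem:ring}(a), the diameter of $G(X)$ is $D$ if $X\in A_{\rm diam}$, and
$D+1$ otherwise.

\emph{The time.} Let the environment activate $z$ in round $0$, and all remaining
quiescent nodes in round $w$. The ring is at distance $D\ge w$ from $z$, so it is
activated in round $w$, and we can take $\alpha_j=w$. By \eqref{eq:far}, condition
\eqref{eq:cone} holds with
\[
T=w+(D-s)+(e-1).
\]
Suppose that $o$ outputs by round $T$ for every $X\in A_{\rm diam}$. By
correctness, $A_{\rm diam}$ is then exactly the set of inputs on which $o$ has
output $D$ by round $T$. It is therefore a union of parts from
Lemma~\ref{lem:relay}, which contradicts Lemma~\ref{lem:count}.
\end{proof}

For $s=0$ this matches Proposition~\ref{pro:diam}, separately for each allowed
value of $w$ and of the eccentricity.

\subsection{The Radius}

Two changes are needed for the radius. First, only $u_1,\dots,u_k$ may have small
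eccentricity, which a third coordinate in the frame will ensure. Second, these
nodes must be within $R$ of the observer, so they may wake early and report
early. We compensate by moving the opposite side of the ring farther away.

\begin{theorem}[radius lower bound]\label{thm:rad}
Let $R,D,w,s$ be integers with $R<D\le2R-2$, $0\le w\le D$ and $0\le s<R$. Assume
\eqref{eq:band} with $p=\lceil2R/(2s+1)\rceil$. Consider a deterministic algorithm
of bandwidth $B$ in which each node outputs the radius, or one in which each node
outputs the id of a center. There is an execution, on a network with $n$ nodes,
radius $R$ and diameter $D$ and with last activation in round $w$, in which some
node does not output before round
\[
w+2R-2s .
\]
\end{theorem}
\begin{proof}
Take $L=R$; the hypotheses give $L\ge3$. Let $Y$ be the torus
$\mathbb Z_{2L-2}\times\mathbb Z_4$, in which a link changes one coordinate by
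$\pm1$, and let $y_i=(0,i)$. Every vertex of $Y$ has eccentricity $L+1$. Every
vertex is within $L-1$ of $\{y_0,y_1,y_2,y_3\}$, and within $L$ of
$\{y_0,y_1,y_3\}$.

With $C$ and $P$ as before, the frame is $C\boxtimes P\boxtimes Y$ with one apex
$o$. Call the $P$ coordinate the \emph{level}, and link $o$ to all nodes of level
$1$. Put
\[
h(\tau)=\min\bigl(D-1,\ L-\tfrac32+|\tau|\bigr).
\]
The gateways at gap $\tau$ are the four nodes $(\tau,h(\tau),y_i)$, and the main
one has $i=0$. Those with $i\ne2$ are linked to all nodes of the two adjacent
layers. The one with $i=2$ is linked to $u_1,\dots,u_k$ if $\tau=\pm1/2$, and to no
ring node otherwise.

Give level $0$ to $o$, and give the layer $\Lambda_t$ the level
\[
\lambda(t)=1+\min\bigl(h(t-\tfrac12),h(t+\tfrac12)\bigr)
=\min\bigl(D,\max(L,\,L-1+|t|)\bigr).
\]
No link changes the level by more than $1$, and every node other than $o$ has a
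neighbor one level lower. So the level of a node is its distance from $o$. Since
$h\ge L-1$, and $h$ changes by at most $1$ between adjacent gaps, (F1)--(F4) hold.
The frame has at most $16D^3$ nodes.

\emph{The diameter is $D$.} Two nodes of the product are within
$\max(L,D-2,L+1)\le D$. A ring node and a node of the product are within
$1+\max(L-1,D-2,L)\le D$. Two ring nodes are within $L+1\le D$. Finally,
$\ecc(o)=\lambda(L)=D$.

\emph{The nodes $u_1,\dots,u_k$.} Each of them is linked to
$(\pm\frac12,L-1,y_i)$ for all $i$. Every level in $P$ is within $L-2$ of $L-1$,
because $D\le2L-2$. Hence $u_a$ is within $L$ of every node of the product, and
$d(u_a,o)=L$. By Lemma~\ref{lem:ring}(a), $\ecc(u_a)=L$ if row $a$ of $I(X)$ is
empty, and $\ecc(u_a)=L+1$ otherwise.

\emph{Every other node $x$ has eccentricity at least $L+1$.} This holds for $o$,
so let $x\ne o$. Add to $Y$ a vertex $*$ adjacent to $y_0,\dots,y_3$. These four
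vertices are pairwise within $2$, so distances in $Y$ do not change. Map the nodes
of the product to their $Y$ coordinates, $u_1,\dots,u_k$ to $*$, and all other
ring nodes to $y_0$. Every link not at $o$ is mapped to a link or to a single
vertex. Choose a node $x'$ of the product with level $D-1$ whose $Y$ coordinate is
at distance $L+1$ from the image of $x$. A path from $x$ to $x'$ that avoids $o$
has length at least $L+1$. A path through $o$ has length at least $D\ge L+1$.

So the radius is $L$ if $X\in A_{\rm rad}$, and $L+1$ otherwise.

\emph{The time.} Let the environment activate $o$ in round $0$, and all remaining
quiescent nodes in round $w$. As $\ecc(o)=D\ge w$, the last activation is in round
$w$. We can take for $\alpha_j$ the minimum of $w$ and the levels of the two layers
in $W_j$. For a gateway $g$ at gap $\tau$, and $j=j(g)$, we claim that
\[
\alpha_j+h(\tau)\ \ge\ w+L-1-s .
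\]
If $\alpha_j=w$, this follows from $h(\tau)\ge L-1$. Otherwise $\alpha_j<D$, and
$\alpha_j=\lambda(t)$ for some $t$ with
$|t|\ge|\tau_j|-\frac12\ge L-|\tau|-s-\frac12$. Therefore
\[
\alpha_j\ \ge\ \max\bigl(L,\ 2L-\tfrac32-|\tau|-s\bigr).
\]
If $h(\tau)=D-1$, the sum is at least $D+L-1$. If $h(\tau)=L-\frac32+|\tau|$, it
is at least $3L-3-s\ge D+L-1-s$. Since $w\le D$, the claim follows.

By the claim and \eqref{eq:far}, condition \eqref{eq:cone} holds with
$T=w+2L-2s-1$. Suppose that $o$ outputs by round $T$ for every
$X\in A_{\rm rad}$. If it outputs the radius, then $A_{\rm rad}$ is a union of
parts from Lemma~\ref{lem:relay}, which contradicts Lemma~\ref{lem:count}.

If it outputs a center, consider each part on which it has output some $u_a$ with
$a\ge1$. Split that part according to row $a$ of $X_1,\dots,X_p$. This gives at
most $2^{pk}$ pieces per part, and they are cylinder intersections because
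$p\ge2$. The set $A_{\rm rad}$ is the union of the pieces in which row $a$ of
$I(X)$ is empty. There are fewer than $2^m$ of them, which again contradicts
Lemma~\ref{lem:count}.
\end{proof}

\subsection{Optimal Bounds}

\begin{corollary}[exact bounds]\label{cor:exact}
There is a constant $K$ with the following property. Let $D\ge2$ and
$Kn\log n\le B\le n^2/K^D$, and consider deterministic algorithms of bandwidth
$B$. Over networks with $n$ nodes and diameter $D$, the optimal worst-case time
for the diameter is $3D$ rounds, and $2D$ with synchronized start. Over those that
also have radius $R$, where $R<D\le2R-2$, the optimal worst-case time for the
radius or a center is $D+2R$ rounds, and $2R$ with synchronized start.
\end{corollary}
\begin{proof}
For large $K$, the messages of Section~\ref{sec:alg} fit in $B$ bits, and
\eqref{eq:band} holds for every $p\le2D$. Combine
Propositions~\ref{pro:diam} and~\ref{pro:rad} with Theorems~\ref{thm:diam}
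and~\ref{thm:rad}, taking $s=0$, $e=D$, and $w=D$ or $w=0$.
\end{proof}

\begin{corollary}[larger diameters]
Fix $\varepsilon>0$. If $n$ is large, $B\ge n\log n$ and
$BD^4\le n^{2-\varepsilon}$, then the lower bounds of Corollary~\ref{cor:exact}
hold with a loss of $O(D/(\varepsilon\log n))$ rounds.
\end{corollary}
\begin{proof}
With $L=D$ or $L=R$, take $s=\lfloor12L/(\varepsilon\log n)\rfloor$, which is less
than $L$ for large $n$. Then $p\le1+(\varepsilon/6)\log n$, so
$8^p\le8n^{\varepsilon/2}$ and \eqref{eq:band} holds.
\end{proof}

\subsection{Randomized Algorithms}

We now allow shared random bits. An algorithm that sets timeouts may tolerate an
overestimate of the diameter, but not an underestimate. For such algorithms,
including all Las Vegas algorithms, the full diameter bound remains valid.

\begin{proposition}[one-sided error]
Under the hypotheses of Theorem~\ref{thm:diam}, consider a randomized algorithm of
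bandwidth $B$ that never outputs a value below the diameter. On some network and
schedule as in that theorem, a node of eccentricity $e$ outputs $D$ before round
$w+D+e-s$ with probability less than $1/2$.
\end{proposition}
\begin{proof}
Suppose not, and use the networks and the round $T$ from that proof. We have
$\mu(A_{\rm diam})=2^{-m}$. By averaging, we can fix the random bits so that the
set $A$ of inputs on which $o$ outputs $D$ by round $T$ satisfies
$A\subseteq A_{\rm diam}$ and $\mu(A)\ge2^{-m-1}$. The vector $Z$ is constant on
$A_{\rm diam}$, so by Lemma~\ref{lem:disc} every cylinder intersection inside $A$
has measure at most $4^{-m}$. Thus $A$ consists of at least $2^{m-1}$ parts, which
contradicts Lemma~\ref{lem:relay}.
\end{proof}

\begin{proposition}[two-sided error]
Let $D\ge2$, and assume \eqref{eq:band} with $p=2$. Consider a randomized
algorithm of bandwidth $B$ in which each node outputs a wrong diameter with
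probability at most $1/3$. On some network with $n$ nodes and diameter $D$, and for
some schedule, a node outputs $D$ before round $\lceil5D/2\rceil$ with probability
less than $2/3$.
\end{proposition}
\begin{proof}
Use the networks of Theorem~\ref{thm:diam} with $w=e=D$ and
$s=\lfloor D/2\rfloor$, so that $p=2$ and $T=\lceil5D/2\rceil-1$. Two parties
holding $X_1$ and $X_2$ can produce the transcript of Lemma~\ref{lem:relay}. They
first exchange profiles. Then the holder of $X_1$ sends the messages of the
gateways with $j(g)=2$, and the holder of $X_2$ sends the others. If the
proposition failed, they would decide whether $X_1\cap X_2=\emptyset$ with error
at most $1/3$, using $O(D^2B)=O(\gamma k^2)$ bits. That task needs $\Omega(k^2)$
bits \cite{KS}, a contradiction for small $\gamma$.
\end{proof}

\section{Related Work}
\label{sec:related}

The closest work is that of Almeida, Baquero and Cunha \cite{ABC}, whose model and
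question we adopt. Their rule of two quiet rounds, inspired by Peleg
\cite{Peleg}, is our Lemma~\ref{lem:quiet}. Our algorithm improves their diameter
bound by one round, and their radius bound by $D$ rounds when $D\le2R-2$. It has
the same order of bandwidth and memory, but may send a factor $O(D)$ more bits in
total. Earlier algorithms compute the diameter under a synchronized start
\cite{SSP}, or find a center from a distinguished initiator \cite{KRS}. Oliva,
Setola and Hadjicostis \cite{OSH} aim at low memory and bandwidth.

With $O(\log n)$ bits per message, the diameter can be computed in $O(n)$ rounds
\cite{HW,PRT}. Frischknecht, Holzer and Wattenhofer \cite{FHW} proved a lower
bound of $\Omega(n/B)$ rounds, and later work treats sparse networks, the radius
and approximations \cite{ACK,Ancona}. These bounds allow two-sided error, but they
are vacuous once $B\ge n$. For that range we know of no earlier lower bound
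beyond the travel time of information. From \cite{FHW,HW} we take the idea that a
pair of nodes is far apart when every party omits a link. The combination of delay
and a narrow channel is familiar from the two-party simulations of Das Sarma et
al.\ \cite{DHK}.

The number-on-the-forehead model is due to Chandra, Furst and Lipton \cite{CFL}.
Drucker, Kuhn and Oshman \cite{DKO} applied its three-party version to triangle
detection in the broadcast congested clique. There the overlap of views comes from
each link being known at both of its ends. Here it comes from propagation delay,
and the number of parties grows with the diameter. The communication bounds that
we use are those of Sherstov \cite{S12} and of Rao and Yehudayoff \cite{RY}. What
is new is the reduction, and the two networks in which it loses no round.

\section{Conclusions}
\label{sec:concl}

For deterministic algorithms with bandwidth between $Kn\log n$ and $n^2/K^D$, the
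diameter takes exactly $3D$ rounds when $D\ge2$, and the radius takes exactly
$D+2R$ when $R<D\le2R-2$. In the hard networks, every report that could reach the
observer earlier is written by a node that still misses one input. Short reports
of that kind cannot be combined into the answer.

Three cases are left open. First, with two-sided error our bounds for the diameter
are $\lceil5D/2\rceil$ and $3D$. For $p$-party disjointness on $N$ elements, the
best randomized lower bound that we know is $\Omega(\sqrt N/(p2^p))$
\cite{S14,RY}. For fixed $D$ we have $N=\Theta(n^2)$, so this falls a logarithmic
factor short of the bandwidth $n\log n$. Second, our exact bounds stop at
logarithmic diameter, where the discrepancy bound no longer applies, and the
asymptotic ones stop before $n^{1/4}$. Third, our radius lower bound does not
cover $D=R$ or $D\ge2R-1$.

\end{document}
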